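\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{dsfont}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage[capitalize]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\real}{\mathbb{R}}
\newcommand{\aux}{\mathcal{A}}
\newcommand{\I}{\mathds{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\Large\bf The Parallel Update for Matrix Information Projections\\
  Can Fail to Converge to the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
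\maketitle

\begin{abstract}
  The iterative scaling and boosting algorithms of Collins, Schapire and Singer
  have a parallel and a sequential form.
  Ji extended both to Hermitian matrices and stated that both minimize the
  quantum relative entropy.
  We show that this is false for the parallel algorithm.
  We construct $69$ homogeneous constraints on real $157 \times 157$ matrices,
  satisfied only by singular matrices, for which the optimal value is $5$.
  From a suitable positive definite starting point, every step is well defined
  and all constraint violations tend to zero, but the objective stays above any
  prescribed number.
  Such starting points exist for every sufficiently small constant learning
  rate.
  In contrast, we prove that the sequential algorithm, and in particular matrix
  AdaBoost, converges to the optimum from every positive definite starting point
  whenever its steps are defined.
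  The parallel algorithm does so if, in addition, all target values are nonzero
  or some feasible matrix is positive definite.
\end{abstract}

\section{Introduction}\label{sec:intro}

An information projection minimizes the relative entropy to a given point under
linear constraints.
Generalized iterative scaling~\cite{DR72} and AdaBoost~\cite{FS97} compute such
projections by updating Lagrange multipliers according to explicit formulas.
Collins, Schapire and Singer~\cite{CSS02} placed algorithms of this kind in a
common framework, in which the multipliers are updated either all at once or one
at a time.
One proof covers both forms, even when the multipliers escape to infinity.

Ji~\cite{Ji22} carried this framework over to Hermitian matrices.
The resulting \emph{parallel} and \emph{sequential} algorithms contain quantum
iterative scaling and matrix AdaBoost, respectively, as special cases.
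Their analysis has two parts.
A trace inequality shows that the constraint violations tend to zero.
A duality theorem~\cite[Theorem 3.1]{Ji22} then asserts that the information
projection is the only feasible point in the closure of the exponential family.

The second part is not valid on the boundary of the positive semidefinite cone.
This follows from the work of Weis and Knauf~\cite{WK12,Wei14}, who showed that
the norm closure of a non-commutative exponential family can be too large.
The phenomenon is visible in
\begin{equation}\label{eq:parabola}
  \exp \begin{pmatrix} 0 & b\\ b & -m \end{pmatrix}
  \longrightarrow \begin{pmatrix} e^{E} & 0\\ 0 & 0 \end{pmatrix}
  \qquad \text{as } b \to \infty \text{ with } b^{2}/m = E,
\end{equation}
where the limits have the same off-diagonal and lower right entries for all
$E > 0$.
Related discontinuities of Bregman divergences are studied
in~\cite{BB97,Pau23}.

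The existence of such limit points does not mean that an algorithm approaches
them.
In \cref{eq:parabola}, an algorithm would have to follow a parabola to infinity,
although increasing $b$ raises the objective.
The known results on the algorithms themselves are positive.
Descent methods minimize a smooth convex function under suitable step-size
conditions, even if it has no minimizer~\cite{DST22}.
Quantum iterative scaling for local Hamiltonians converges geometrically near a
Gibbs state~\cite{GJW24,Vol26}.
Neither result covers the general algorithms of~\cite{Ji22}, whose steps can be
unbounded while the gradient tends to zero.
Counterexamples for other descent methods, such as those of~\cite{BP20}, use
specially constructed convex functions, whereas here the objective is a quantum
partition function.
We therefore ask: \textit{which of the matrix information projection algorithms
  remain correct when every feasible matrix is singular?}
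We answer this for the parallel and the sequential algorithm.

First, and this is our main result, \emph{the parallel algorithm can fail}
(\cref{thm:main}).
We give an explicit affine family of real symmetric $157 \times 157$ matrices
$H(p)$, $p \in \real^{69}$, with $\inf_{p} \tr e^{H(p)} = 5$.
For every $R$ there is a starting point from which the parallel algorithm keeps
$\tr e^{H(p)} \ge R$ forever.
The starting matrix is positive definite, but it is not the identity.
The constraint violations still tend to zero, so a stopping rule based on them
does not detect the error.
The construction works for every sufficiently small constant learning rate, with
a starting point that depends on the rate.
It disproves Theorem~5.1 of~\cite{Ji22}, and hence the more general Theorem~4.2
there.

Second, \emph{the sequential algorithm is correct} from every positive definite
starting point, provided its steps are defined (\cref{thm:sequential}).
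This establishes Theorem~5.2 of~\cite{Ji22} for such starting points, and
Theorem~5.3 on matrix AdaBoost, without the duality theorem.
In particular, the sequential algorithm solves the instance on which the
parallel one fails.
We also check that the parallel algorithm is correct if all target values are
nonzero, as in quantum iterative scaling, or if some feasible matrix is positive
definite (\cref{pro:parallel}).
So every counterexample must have a zero target and only singular feasible
matrices, as ours does.

\subsection{Techniques}

The counterexample has three parts.
The first is a $3 \times 3$ block containing two copies of the matrix in
\cref{eq:parabola} and one free entry.
When that entry is optimized, the top eigenvalue is about
$\max(b_{1}^{2}/m_{1}, b_{2}^{2}/m_{2})$, as in positive semidefinite matrix
completion~\cite{GJSW84}.
While one pair $(b_{\sigma}, m_{\sigma})$ is held in place, the other can move
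along its parabola at almost no cost.

The second part holds a pair in place.
A chain of $2 \times 2$ blocks, similar to those in examples of high singularity
degree~\cite{Stu00}, ties the pair to two variables $v_{\sigma}, w_{\sigma}$ that
are much larger than the iteration count $t$.
The update is a logarithm of a ratio of weights, so a weight that is only
polynomially small prevents $v_{\sigma}$ from decreasing by more than $O(\ln t)$
per step.
The pair is therefore held as long as $w_{\sigma}$ is nearly constant.

The third part makes $w_{1}$ and $w_{2}$ grow in turn.
On blocks of exponentially small weight, the update is piecewise linear up to a
logarithmic error.
We use this to make the algorithm run an oscillator whose period grows
geometrically.
The oscillator is modeled on rings of repressors~\cite{EL00} and on unstable
queueing networks~\cite{KS90,RS92}.

For the sequential algorithm, we use the fact that a step could be lengthened by
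one half without exceeding the previous objective value.
An induction on the number of coordinates turns this into a bound on the total
length of all but boundedly many steps.

\section{Preliminary}\label{sec:prelim}

We write $\ip{A}{B} = \tr(AB)$ for Hermitian matrices, $F = F^{+} - F^{-}$ for
the decomposition into positive and negative parts, and
$\abs{F} = F^{+} + F^{-}$.
The function $H \mapsto \tr e^{H}$ is convex and is monotone in the semidefinite
order.

\subsection{Approximate Information Projection Algorithms}

The relative entropy of $X \succeq 0$ and $Y \succ 0$ is
$D(X, Y) = \tr(X \ln X - X \ln Y - X + Y)$.
An instance consists of $X_{0} \succeq 0$, $Y_{0} \succ 0$ and nonzero Hermitian
matrices $F_{1}, \ldots, F_{k}$.
The \emph{targets} are $\alpha_{j} = \ip{F_{j}}{X_{0}}$, and $X \succeq 0$ is
\emph{feasible} if $\ip{F_{j}}{X} = \alpha_{j}$ for all $j$.
The \emph{information projection} $Y^{*}$ is the unique feasible minimizer of
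$D(\,\cdot\,, Y_{0})$.
For $\lambda \in \real^{k}$, put
\begin{equation*}
  Y_{\lambda} = \exp(\ln Y_{0} + \lambda \cdot F), \qquad
  \Phi(\lambda) = D(X_{0}, Y_{\lambda}).
\end{equation*}
Up to a constant, $\Phi(\lambda)$ equals $\tr Y_{\lambda} - \lambda \cdot \alpha$.
So $\Phi$ is convex, and $\partial_{j} \Phi = \ip{F_{j}}{Y_{\lambda}} - \alpha_{j}$
is the violation of constraint $j$.

\begin{definition}[Algorithms 1 and 2 of~\cite{Ji22}]\label{def:algorithms}
  Start at $\lambda = 0$.
  At the current point, let $W_{j}^{\pm} = \ip{F_{j}^{\pm}}{Y_{\lambda}}$ and let
  $\delta_{j}$ solve
  \begin{equation}\label{eq:step}
    W_{j}^{+} e^{\delta_{j}} - W_{j}^{-} e^{-\delta_{j}} = \alpha_{j}.
  \end{equation}
  The \emph{parallel algorithm} requires $\sum_{j} \abs{F_{j}} \preceq \I$ and
  adds $\delta_{j}$ to $\lambda_{j}$ for every $j$.
  The \emph{sequential algorithm} requires $\abs{F_{j}} \preceq \I$ for all $j$
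  and adds $\delta_{j}$ to $\lambda_{j}$ for one index $j$ maximizing
  $\abs{\partial_{j} \Phi}$.
  A run is \emph{well defined} if \cref{eq:step} has a real solution whenever it
  is used.
\end{definition}

If $X_{0} = 0$, then $\Phi(\lambda) = \tr Y_{\lambda}$ and
$\delta_{j} = \frac{1}{2} \ln (W_{j}^{-}/W_{j}^{+})$.
Matrix AdaBoost is the sequential algorithm with $X_{0} = 0$ and $Y_{0} = \I$.
We denote the iterates by $\lambda^{(t)}$ and $Y^{(t)}$, and write
\begin{equation*}
  \Phi_{t} = \Phi(\lambda^{(t)}), \qquad g_{t} = \nabla \Phi(\lambda^{(t)}),
  \qquad \gamma_{t} = \norm{g_{t}}_{\infty}.
\end{equation*}

\subsection{Inequalities}

\begin{lemma}[Lemma 5.1 of~\cite{Ji22}]\label{lem:ji}
  If $Y \succ 0$, $E_{i} \succeq 0$, $\sum_{i} E_{i} \preceq \I$ and
  $a_{i} \in \real$, then
  \begin{equation*}
    \tr \exp \Bigl( \ln Y + \sum_{i} a_{i} E_{i} \Bigr)
    \le \tr Y + \sum_{i} (e^{a_{i}} - 1) \ip{E_{i}}{Y}.
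  \end{equation*}
\end{lemma}

This lemma does not depend on the duality theorem.
After adding $E_{0} = \I - \sum_{i} E_{i}$ with $a_{0} = 0$, it follows from the
operator Jensen inequality
$\sum_{i} a_{i} E_{i} \preceq \ln \sum_{i} e^{a_{i}} E_{i}$ and the
Golden-Thompson inequality.

Define the strictly concave auxiliary functions
\begin{equation*}
  \aux_{j}(\xi) = \alpha_{j} \xi - W_{j}^{+}(e^{\xi} - 1) - W_{j}^{-}(e^{-\xi} - 1).
\end{equation*}
The maximizer of $\aux_{j}$ is $\delta_{j}$.
If $\xi \in \real^{k}$ is supported on a set of indices over which
$\sum_{j} \abs{F_{j}} \preceq \I$, then \cref{lem:ji} gives
\begin{equation}\label{eq:aux}
  \Phi(\lambda + \xi) \le \Phi(\lambda) - \sum_{j} \aux_{j}(\xi_{j}).
\end{equation}

\begin{lemma}\label{lem:descent}
  In a well defined run of either algorithm, $\Phi_{t}$ is non-increasing and
  $\tr Y^{(t)}$ is bounded.
  If $\tr Y^{(t)} \le M$ for all $t$ and $L = 3M + \norm{\alpha}_{\infty}$, then
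  $\Phi_{t} - \Phi_{t+1} \ge \gamma_{t}^{2}/(2L)$.
  In particular, $\sum_{t} \gamma_{t}^{2} < \infty$.
\end{lemma}

\begin{proof}
  Monotonicity follows from \cref{eq:aux} and $\aux_{j}(0) = 0$.
  The trace is bounded because $D(X_{0}, Y) \ge D(\tr X_{0}, \tr Y)$.
  We have $\abs{\aux_{j}'(0)} = \abs{\partial_{j} \Phi} \le L$, and
  $\abs{\aux_{j}''} \le L$ on $[-1, 1]$.
  Hence
  $\aux_{j}(\delta_{j}) \ge \aux_{j}(\aux_{j}'(0)/L) \ge (\partial_{j} \Phi)^{2}/(2L)$.
\end{proof}

\section{A Counterexample for the Parallel Algorithm}\label{sec:example}

\subsection{Construction}

The vector $p \in \real^{69}$ has the coordinates
\begin{equation*}
  x_{\sigma,i} \quad (\sigma = 1, 2,\ 1 \le i \le 30), \qquad
  r, \quad q_{1}, q_{2}, q_{3}, \quad y_{1}, y_{2}, \quad u_{1}, u_{2}, \quad z.
\end{equation*}
We call $(x_{\sigma,i})_{i}$ \emph{chain} $\sigma$, and abbreviate
\begin{gather*}
  b_{\sigma} = x_{\sigma,1}, \qquad m_{\sigma} = x_{\sigma,2}, \qquad
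  v_{\sigma} = x_{\sigma,29}, \qquad w_{\sigma} = x_{\sigma,30},\\
  q_{0} = y_{1} - 4 y_{2}, \qquad S = q_{1} + q_{2} + q_{3}, \qquad
  \Sigma = y_{1} + y_{2} + u_{1} + u_{2} + \sum_{\sigma, i} x_{\sigma,i}.
\end{gather*}
We call $q_{0}, \ldots, q_{3}$ the \emph{counters}, and set
$(d_{0}, d_{1}, d_{2}, d_{3}) = (4, 8, 12, 16)$.

Let $H(p)$ be the direct sum of the blocks
\begin{equation*}
  A = \begin{pmatrix}
    0 & b_{1} & b_{2}\\ b_{1} & -m_{1} & -r\\ b_{2} & -r & -m_{2}
  \end{pmatrix},
  \qquad
  B_{\sigma,i} = \begin{pmatrix}
    -x_{\sigma,i-1} & x_{\sigma,i}\\ x_{\sigma,i} & -x_{\sigma,i+1}
  \end{pmatrix}
  \quad (\sigma = 1, 2,\ 2 \le i \le 29),
\end{equation*}
and of the $21$ \emph{gates}
\begin{equation*}
  G(h, c) = \begin{pmatrix} -h & 1\\ 1 & -h-c \end{pmatrix}
\end{equation*}
listed in \cref{tab:gates}.
We call $h$ the \emph{depth} of the gate.
The matrix $H(p)$ is affine in $p$ and has size $3 + 112 + 42 = 157$.

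\begin{table}[htb]
  \centering
  \begin{tabular}{ll}
    \toprule
    Pairs $(h, c)$ & Purpose\\
    \midrule
    $(0, b_{1} + b_{2})$ & pushes $b_{1}, b_{2}$ up\\
    $(0, \Sigma)$ & pushes the variables in $\Sigma$ up\\
    $(0, u_{1} + 2z)$, $(0, u_{1} - z)$ & speed of $z$\\
    $(q_{i-1}, q_{i})$, $((d_{i}+1) z, q_{i})$, $(d_{i} z, u_{1} - q_{i})$
                   & speed of $q_{i}$, for $i = 1, 2, 3$\\
    $(q_{3}, u_{1} - y_{1})$, $(21 z, u_{1} - y_{1})$, $(17z/4, u_{1} - y_{2})$
                   & speeds of $y_{1}, y_{2}$\\
    $(q_{2}, u_{1} - w_{1})$, $(q_{1}, u_{1} - w_{2})$, $(q_{3}, u_{1} - w_{2})$
                   & speeds of $w_{1}, w_{2}$\\
    $(3S, 2u_{2} - u_{1})$, $(3S, 2u_{1} - u_{2})$ & speeds of $u_{1}, u_{2}$\\
    \bottomrule
  \end{tabular}
  \caption{The gates of $H(p)$}\label{tab:gates}
\end{table}

For a coordinate $\xi$ of $p$, let $H_{\xi} = \partial H / \partial \xi$.
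Fix $\eta_{0} \in (0, 1/4]$ with $2 \eta_{0} \sum_{\xi} \abs{H_{\xi}} \preceq \I$.
For $0 < \eta \le \eta_{0}$, our instance is
\begin{equation}\label{eq:instance}
  F_{\xi} = 2 \eta H_{\xi}, \qquad X_{0} = 0, \qquad Y_{0} = e^{H(p_{0})}.
\end{equation}
With $p = p_{0} + 2 \eta \lambda$, the objective is $Z(p) = \tr e^{H(p)}$.
Write $\Delta$ for the increment in one iteration.
The parallel algorithm is then
\begin{equation}\label{eq:update}
  \Delta \xi = \eta \ln \frac{\ip{H_{\xi}^{-}}{e^{H(p)}}}{\ip{H_{\xi}^{+}}{e^{H(p)}}},
\end{equation}
so $\eta$ is a learning rate.
Every coordinate either occurs off the diagonal, or occurs on the diagonal with
both signs.
Hence every $H_{\xi}$ is indefinite, and the run is well defined.

The starting point depends on a number $E \ge 1$ and a large integer $t_{0}$.
We number the iterations $t = t_{0}, t_{0}+1, \ldots$ and always write
\begin{equation*}
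  s = t^{1/10}.
\end{equation*}
The point $p_{0}$ is given by the following formulas at $t = t_{0}$:
\begin{equation}\label{eq:start}
  \begin{gathered}
    x_{\sigma,i} = E s^{i}, \qquad r = 0, \qquad z = \eta t, \qquad
    u_{1} = u_{2} = 2 E t^{3},\\
    q_{1} = t^{2}, \qquad q_{2} = 12 z, \qquad q_{3} = 16 z, \qquad
    y_{1} = 4 z, \qquad y_{2} = 0.
  \end{gathered}
\end{equation}
In this section, the constants in $O$, $\Omega$ and $\Theta$ depend only on
$\eta$ and $E$, and $t_{0}$ is sufficiently large in terms of $\eta$ and $E$.

\subsection{Basic Properties}

For $c > 0$, the matrix $G(0, c)$ has eigenvalues $\mu > 0$ and $-c-\mu$, where
$\mu(\mu + c) = 1$.
Its top eigenvector is $(1, \mu)$.
Hence, as $c \to \infty$,
\begin{equation}\label{eq:gate}
  \tr e^{G(h,c)} = (1 + o(1))\, e^{-h}, \qquad
  \bigl(e^{G(h,c)}\bigr)_{22} = (1 + o(1))\, e^{-h} c^{-2}.
\end{equation}

Five diagonal entries of $H(p)$ vanish identically: one in $A$ and one in each
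gate of depth $0$.
Let $\Pi$ be the projector onto these five coordinates.

\begin{lemma}\label{lem:optimum}
  We have $\inf_{p} Z(p) = 5$ and $Y^{*} = \Pi$.
\end{lemma}

\begin{proof}
  The inequality $(e^{H})_{ii} \ge e^{H_{ii}}$ gives $Z \ge 5$.
  Take $x_{\sigma,i} = \zeta^{i^{2}}$, $r = y_{2} = 0$,
  $q_{1} = q_{2} = q_{3} = y_{1} = z = \zeta$ and $u_{1} = u_{2} = 2 \zeta^{900}$.
  As $\zeta \to \infty$, the top eigenvalues of $A$ and of the four gates of
  depth $0$ tend to $0$, and all other eigenvalues tend to $-\infty$.
  So $\inf Z = 5$.

  For feasible $X$ and every $p$,
  \begin{equation*}
    D(X, Y_{0}) = D\bigl(X, e^{H(p)}\bigr) + \tr Y_{0} - Z(p) \ge \tr Y_{0} - Z(p).
  \end{equation*}
  Hence $D(X, Y_{0}) \ge \tr Y_{0} - 5$.
  The matrix $\Pi$ is feasible and attains this value.
\end{proof}

At $p_{0}$, the top eigenvalue of $A$ is at most $2E$, that of each
$B_{\sigma,i}$ is $0$, and that of each gate is at most $1$.
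Put $M = 157 e^{2E}$ and $\Lambda = \ln M$.
By \cref{lem:descent}, the whole run satisfies
\begin{equation}\label{eq:level}
  Z(p) \le M, \qquad H(p) \preceq \Lambda \I, \qquad
  \sum_{t} \norm{\nabla Z}^{2} = O(1).
\end{equation}

Let $a \in [0, \Lambda]$ be the top eigenvalue of $A$.
Since $Z \ge e^{a}$, our goal is a lower bound on $a$.
It will come from the quantities $J_{\sigma} = v_{\sigma}^{30}/w_{\sigma}^{29}$.
When the entries of chain $\sigma$ are positive, comparing exponents gives
\begin{equation}\label{eq:J}
  J_{\sigma} = \frac{b_{\sigma}^{2}}{m_{\sigma}} \prod_{i=2}^{29} \rho_{\sigma,i}^{\,i},
  \qquad \text{where }
  \rho_{\sigma,i} = \frac{x_{\sigma,i}^{2}}{x_{\sigma,i-1}\, x_{\sigma,i+1}}.
\end{equation}

\begin{lemma}\label{lem:chain}
  Suppose that $w_{\sigma} = O(t^{3})$ at time $t$.
  Then $-\Lambda \le x_{\sigma,i} \le O(s^{i})$ for all $i$.
  If also $v_{\sigma} \ge \Omega(s^{29})$, then $x_{\sigma,i} = \Theta(s^{i})$ is
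  positive for all $i$, and $a \ge (1 - O(1/s)) J_{\sigma}$.
\end{lemma}

\begin{proof}
  Drop the index $\sigma$ and set $x_{0} = 0$.
  The principal minors of $\Lambda \I - H(p) \succeq 0$ give
  $x_{i} \ge -\Lambda$ and
  \begin{equation}\label{eq:minors}
    x_{i}^{2} \le (x_{i-1} + \Lambda)(x_{i+1} + \Lambda), \qquad 1 \le i \le 29.
  \end{equation}
  The numbers $\bar{x}_{i} = x_{i} + 2\Lambda \ge \Lambda$ therefore satisfy
  $\bar{x}_{i}^{2} \le 2x_{i}^{2} + 8\Lambda^{2} \le 10\, \bar{x}_{i-1} \bar{x}_{i+1}$.
  So the sequence $\ell_{i} = \ln (\bar{x}_{i}/s^{i}) + 2i^{2}$, $0 \le i \le 30$,
  is convex.
  Its end terms are at most $O(1)$, and hence so are all its terms.

  If $\ell_{29} \ge -O(1)$, then convexity and this upper bound give
  $\ell_{i} \ge -O(1)$ for all $i$.
  Thus $x_{i} = \Theta(s^{i})$, and \cref{eq:minors} gives
  $\rho_{i} \le 1 + O(1/s)$.
  Finally, $a \I - A \succeq 0$ gives $a \ge b^{2}/(m + a)$.
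  The last claim now follows from \cref{eq:J}.
\end{proof}

Next we compute the increments of the variables that control $w_{1}$ and $w_{2}$.
Put $\kappa = 1/20$, and write $\approx$ for equality up to an additive error
$O(\ln t)$.
Let $\beta_{\sigma,i}$ be the top eigenvalue of $B_{\sigma,i}$.

\begin{lemma}\label{lem:increments}
  At every time $t \ge t_{0}$,
  \begin{equation}\label{eq:invariant}
    \begin{gathered}
      \eta t/2 \le z \le \eta t, \qquad
      (d_{i} - \kappa) z \le q_{i} \le t^{2} \quad (0 \le i \le 3),\\
      \eta^{2} t^{2} \le u_{1} \le 2Et^{3}, \qquad \abs{u_{1} - u_{2}} \le u_{1}/4,\\
      q_{1}, q_{2}, q_{3}, y_{1}, y_{2}, w_{1}, w_{2} \in [0, u_{1}/2].
    \end{gathered}
  \end{equation}
  Moreover, $\eta/2 \le \Delta z \le \eta$, and
  \begin{align}
    \Delta q_{i} & \approx \eta \bigl( d_{i} z -
                   \min \{ q_{i}, q_{i-1}, (d_{i}+1) z \} \bigr)
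                   \qquad (i = 1, 2, 3), \label{eq:qi}\\
    \Delta q_{0} & \approx \eta \bigl( \min \{ q_{3}, 21 z \} -
                   \min \{ 4 q_{0}, 17 z \} \bigr), \label{eq:q0}\\
    \Delta w_{1} & \approx \eta q_{2}, \qquad
                   \Delta w_{2} \approx \eta \min \{ q_{1}, q_{3} \}, \label{eq:w}\\
    \Delta x_{\sigma,i} & \ge -\eta (\beta_{\sigma,i} + 7 \ln t)
                          \qquad (2 \le i \le 29). \label{eq:x}
  \end{align}
\end{lemma}

\begin{proof}
  \Cref{eq:invariant} holds at time $t_{0}$.
  Assume that it holds at time $t$.
  We derive the increments at time $t$, and then \cref{eq:invariant} at time
  $t+1$.

  By \cref{lem:chain}, $\Omega(t^{2}) \le \Sigma \le O(t^{3})$.
  So every gate other than $G(0, b_{1}+b_{2})$ has $h \ge 0$ and
  $\Omega(t) \le c \le O(t^{3})$.
  Let $\xi$ be one of $q_{1}, q_{2}, q_{3}, y_{\sigma}, u_{\sigma}, w_{\sigma}$.
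  Then $H_{\xi}$ is diagonal, and $\xi$ never occurs in both arguments of a gate.
  By \cref{eq:gate}, a gate in whose arguments $\xi$ has a positive coefficient
  contributes $e^{-h + O(\ln t)}$ to the numerator of \cref{eq:update}.
  A gate in which it has a negative coefficient contributes $e^{-h + O(\ln t)}$
  to the denominator.
  Therefore
  \begin{equation*}
    \Delta \xi \approx \eta (h_{\mathrm{neg}} - h_{\mathrm{pos}}),
  \end{equation*}
  where $h_{\mathrm{neg}}$ and $h_{\mathrm{pos}}$ are the least depths of gates in
  which $\xi$ has a negative and a positive coefficient, respectively.
  For $\xi = w_{\sigma}$, the block $B_{\sigma,29}$ adds at most $M$ to the
  numerator.
  This does not affect the formula, because $h_{\mathrm{pos}} = 0$.
  Reading off \cref{tab:gates}, we obtain \cref{eq:qi,eq:w} and
  \begin{equation*}
    \Delta y_{1} \approx \eta \min \{ q_{3}, 21z \}, \qquad
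    \Delta y_{2} \approx \eta \min \{ q_{0}, 17z/4 \}, \qquad
    \Delta u_{\sigma} \approx 3 \eta S.
  \end{equation*}
  The first two of these give \cref{eq:q0}.

  For $\xi = z$, the gates of positive depth contribute $e^{-\Omega(t)}$.
  The ratio in \cref{eq:update} is thus
  $(2 + o(1)) (u_{1} - z)^{2}/(u_{1} + 2z)^{2} = 2 + o(1)$, and
  $\eta/2 \le \Delta z \le \eta$.
  For $\xi = x_{\sigma,i}$ with $2 \le i \le 29$, the matrix $H_{\xi}^{+}$ is a
  rank-one projector inside the block $B_{\sigma,i}$.
  So the denominator is at most $e^{\beta_{\sigma,i}}$.
  The gate $G(0, \Sigma)$ makes the numerator at least $t^{-7}$, which proves
  \cref{eq:x}.

  We now check \cref{eq:invariant} at time $t+1$.
  The bounds on $z$ are clear.
  By \cref{eq:qi,eq:q0},
  \begin{equation}\label{eq:speed}
    -1.1\, \eta z \le \Delta q_{i} \le 6 \eta z \qquad (0 \le i \le 3),
  \end{equation}
  so $q_{i} \le t^{2}$ persists.
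  The same equations give
  \begin{align*}
    q_{i} + \Delta q_{i} & \ge (1 - \eta) q_{i} + \eta d_{i} z - O(\ln t)
                           \qquad (i = 1, 2, 3),\\
    q_{0} + \Delta q_{0} & \ge (1 - 4\eta) q_{0} + \eta (16 - \kappa) z - O(\ln t).
  \end{align*}
  In each case the right-hand side is at least
  $(d_{i} - \kappa) z + \eta \kappa z - O(\ln t)$, which exceeds
  $(d_{i} - \kappa)(z + \Delta z)$.

  Since $35 z \le S \le 3t^{2}$, we have
  $50 \eta^{2} t \le \Delta u_{1} \le 3t^{2}$, and also
  $\Delta u_{1} \approx \Delta u_{2}$.
  This preserves the second line of \cref{eq:invariant}.
  The variables $y_{\sigma}$ and $w_{\sigma}$ increase.
  Every variable in the third line has increment at most
  $\eta S + O(\ln t) \le \Delta u_{1}/2$, so that line is preserved too.
\end{proof}

\subsection{Oscillation of the Counters}

\begin{lemma}\label{lem:stages}
  There are times $t_{0} < t_{1} < \cdots$ with
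  $1 + \Omega(1) \le t_{\nu+1}/t_{\nu} \le O(1)$, and indices
  $\sigma_{\nu} \in \{1, 2\}$, such that
  \begin{equation*}
    \Delta w_{\sigma_{\nu}} = O(t) \qquad \text{for } t_{\nu} \le t < t_{\nu+1}.
  \end{equation*}
  At all times, both chains satisfy $0 \le \Delta w_{\sigma} = O(t^{2})$ and
  $w_{\sigma} = \Theta(t^{3})$.
\end{lemma}

\begin{proof}
  Call the counter $q_{i}$ \emph{low} if $q_{i} \le (d_{i} + \kappa) z$, and
  \emph{high} if $q_{i} \ge 21 z$.
  For $i = 1, 2, 3$, say that $q_{i}$ is \emph{on} if $q_{i-1}$ is low, and
  \emph{off} if $q_{i-1}$ is high.
  Say that $q_{0}$ is \emph{on} if $q_{3}$ is high, and \emph{off} if $q_{3}$ is
  low.
  \Cref{eq:qi,eq:q0} give two rules.
  \begin{itemize}
    \item If $q_{i}$ is on, then $\Delta q_{i} \ge 3 \eta z$.
      So a counter that stays on is high after $O(1)$ steps and then stays high.
    \item If $q_{i}$ is off and not low, then $\Delta q_{i} \le -\eta \kappa z/2$.
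      If it is off and low, then
      $q_{i} + \Delta q_{i} \le (d_{i} + \kappa - \eta\kappa) z + O(\ln t)$, so it
      stays low.
      Thus a counter that stays off from time $t$ is low after $O(t)$ steps.
      It is low after $O(1)$ steps if its value at time $t$ is $O(t)$.
  \end{itemize}

  Define $\theta_{t_{0}} = t_{0}^{2}$ and $\Delta \theta = \eta z$, so that
  $\theta_{t} = \Theta(t^{2})$.
  We show that the run passes cyclically through the following three
  configurations.
  \begin{center}
    \begin{tabular}{clcc}
      \toprule
      & Condition & Full counter & Next counter\\
      \midrule
      (A) & $q_{1} \ge \theta$, and $q_{2}$ is low & $q_{1}$ & $q_{0}$\\
      (B) & $q_{0} \ge \theta$, and $q_{1}$ is low & $q_{0}$ & $q_{2}$\\
      (C) & $q_{2} \ge \theta$, and $q_{3}, q_{0}$ are low & $q_{2}$ & $q_{1}$\\
      \bottomrule
    \end{tabular}
  \end{center}
  Configuration (A) holds at time $t_{0}$.
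  Suppose that one of the three holds at time $T = t_{\nu}$.
  Let $T'$ be the first later time at which the full counter is not high.
  Until $T'$, the two rules imply the following.
  \begin{itemize}
    \item[(A)] The counter $q_{2}$ stays low, so $q_{3}$ is on.
      After $O(1)$ steps $q_{0}$ is on, and after $O(1)$ more steps $q_{1}$ is
      off.
    \item[(B)] The counter $q_{1}$ stays low, so $q_{2}$ is on.
      After $O(1)$ steps $q_{3}$ is off.
      After $O(T)$ more steps $q_{3}$ is low, and then $q_{0}$ is off.
    \item[(C)] The counters $q_{3}$ and $q_{0}$ stay low, so $q_{1}$ is on.
      After $O(1)$ steps $q_{2}$ is off.
  \end{itemize}
  In each case, the second rule gives $T' = O(T)$.
  The full counter loses at least $\theta_{T} - O(T)$ by time $T'$, so
  \cref{eq:speed} gives $\theta_{T'} \ge 1.9\, \theta_{T}$.
  In particular, $T' - T = \Omega(T)$.
  The next counter is on for all but $O(1)$ of these steps.
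  Its value at time $T'$ is therefore at least
  \begin{equation*}
    3(\theta_{T'} - \theta_{T}) - O(T) \ge 1.4\, \theta_{T'}.
  \end{equation*}
  By \cref{eq:speed}, it remains at least $\theta$, and hence high, for
  $\Omega(T)$ further steps.

  In case (A), this keeps $q_{1}$ off, so $q_{1}$ is low at a time $T' + O(1)$
  and (B) holds then.
  In case (C), it keeps $q_{2}$ off, so (A) holds at a time $T' + O(1)$.
  In case (B), the counter $q_{3}$ was not high at time $T' - 1$, since otherwise
  $q_{0}$ would have stayed high.
  As $q_{3}$ is kept off, it is low after $O(1)$ steps.
  Then $q_{0}$ is low after $O(1)$ more steps, and (C) holds.
  Let $t_{\nu+1} = T' + O(1)$ be the time so obtained.

  A counter listed as low at time $t_{\nu}$ stays low until $T'$, so it is $O(t)$
  until $t_{\nu+1}$.
  By \cref{eq:w}, we may take $\sigma_{\nu} = 1$ in case (A), and
  $\sigma_{\nu} = 2$ in cases (B) and (C).

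  The bounds $0 \le \Delta w_{\sigma} = O(t^{2})$ and $w_{\sigma} = O(t^{3})$
  follow from \cref{lem:increments}.
  For the lower bound on $w_{\sigma}$, consider the $\Omega(T)$ steps with
  $1.25\, \theta_{T} \le \theta \le 1.5\, \theta_{T}$.
  During these steps, $\min\{q_{1}, q_{3}\} \ge 0.4\, \theta_{T}$ in case (A),
  and $q_{2} \ge 0.4\, \theta_{T}$ in case (C).
  So each $w_{\sigma}$ gains $\Omega(T^{3})$ in every cycle.
  Together with the initial value $E t_{0}^{3}$, this gives
  $w_{\sigma} = \Omega(t^{3})$.
\end{proof}

\subsection{Synchronization of the Chains}

While $w_{\sigma}$ is nearly constant, \cref{eq:x} prevents $J_{\sigma}$ from
decreasing by much.
The next lemma passes this lower bound to the other chain.

\begin{lemma}\label{lem:sync}
  Let $T \ge t_{0}$ and $N = \lceil T^{9/10} \rceil$.
  Suppose that $v_{1}, v_{2} \ge \Omega(s^{29})$ throughout $[T, T+N]$.
  Then at some time in this interval,
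  \begin{equation*}
    J_{\sigma} = \Bigl( 1 + O \Bigl( \frac{\ln t}{s} \Bigr) \Bigr)\, a
    \qquad \text{for both } \sigma = 1, 2.
  \end{equation*}
\end{lemma}

\begin{proof}
  Throughout the interval, $N = \Theta(s^{9})$, and \cref{lem:chain} gives
  $x_{\sigma,i} = \Theta(s^{i})$ and $a = \Theta(1)$.
  Also $r = O(s^{2})$, because $A \preceq \Lambda \I$.

  We first choose the time.
  Summing \cref{eq:x} over $T \le t < T+N$ gives
  \begin{equation*}
    \sum_{t} (\Lambda - \beta_{\sigma,i}) = O(N \ln T + s^{i}),
  \end{equation*}
  and every term on the left is nonnegative.
  Together with \cref{eq:level}, this shows that
  \begin{equation*}
    s^{9} \norm{\nabla Z}^{2} +
    \sum_{\sigma} \sum_{i=2}^{29} \frac{\Lambda - \beta_{\sigma,i}}{s^{i-2} \ln t}
  \end{equation*}
  has average $O(1)$ over these $N$ times.
  Fix a time at which it is $O(1)$.
  At that time,
  \begin{equation}\label{eq:quiet}
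    \norm{\nabla Z} = O(s^{-9/2}), \qquad \abs{\beta_{\sigma,i}} = O(s^{i-2} \ln t).
  \end{equation}
  The characteristic equation of $B_{\sigma,i}$ is
  $x_{\sigma,i}^{2} = (x_{\sigma,i-1} + \beta_{\sigma,i})(x_{\sigma,i+1} + \beta_{\sigma,i})$.
  Hence $\rho_{\sigma,i} = 1 + O(s^{-1} \ln t)$.
  By \cref{eq:J}, it remains to show that
  $b_{\sigma}^{2}/m_{\sigma} = (1 + O(1/s))\, a$.

  Put $\hat{b}_{\sigma} = \sqrt{a(a + m_{\sigma})}$.
  Since $a \I - A \succeq 0$, we have $b_{\sigma} \le \hat{b}_{\sigma}$.
  It therefore suffices to prove $b_{\sigma} > \hat{b}_{\sigma} - 2$.
  Suppose that this fails for $\sigma = 2$; the other case is the same.
  Define $\tilde{p}$ by replacing $b_{2}$ and $r$ with
  \begin{equation*}
    \tilde{b}_{2} = b_{2} + 1, \qquad \tilde{r} = b_{1} \tilde{b}_{2}/a.
  \end{equation*}
  With $\psi = (a, -b_{1}, -\tilde{b}_{2})^{\top}$, the new first block satisfies
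  \begin{equation*}
    a \I - \tilde{A} = \frac{1}{a}\, \psi \psi^{\top} + \frac{1}{a}
    \diag \bigl( 0,\ \hat{b}_{1}^{2} - b_{1}^{2},\
    \hat{b}_{2}^{2} - \tilde{b}_{2}^{2} \bigr)
    \succeq \Omega(s) \bigl( \hat{\psi} \hat{\psi}^{\top} + e_{3} e_{3}^{\top} \bigr),
  \end{equation*}
  where $\hat{\psi} = \psi/\norm{\psi}$ and $e_{3} = (0, 0, 1)^{\top}$.
  The matrix in the last parentheses has eigenvalues $0$ and
  $1 \pm \abs{\hat{\psi}_{3}}$.
  Here $1 - \abs{\hat{\psi}_{3}} = \Omega(1)$, because $b_{1}$ and $b_{2}$ are
  both $\Theta(s)$.
  So the top eigenvalue of $\tilde{A}$ is at most $a$, and the other two are at
  most $-\Omega(s)$.
  It follows that
  \begin{equation*}
    \tr e^{\tilde{A}} \le \tr e^{A} + e^{-\Omega(s)}.
  \end{equation*}

  Every other block is unchanged or decreases in the semidefinite order.
  The derivative of $\tr e^{G(0,c)}$ in $c$ is $-(e^{G(0,c)})_{22}$.
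  So by \cref{eq:gate}, the contribution of $G(0, b_{1} + b_{2})$ decreases by
  $\Omega(s^{-2})$.
  Thus $Z(\tilde{p}) \le Z(p) - \Omega(s^{-2})$.
  On the other hand, $\norm{\tilde{p} - p} = O(s^{2})$.
  Convexity and \cref{eq:quiet} then give
  $Z(\tilde{p}) \ge Z(p) - O(s^{-5/2})$, a contradiction.
\end{proof}

\subsection{Failure of the Parallel Algorithm}

\begin{theorem}\label{thm:main}
  For every $0 < \eta \le \eta_{0}$ and every $R > 5$, there is a point $p_{0}$
  such that the parallel algorithm is well defined on the instance in
  \cref{eq:instance}, and
  \begin{equation*}
    D\bigl(X_{0}, Y^{(t)}\bigr) \ge R \quad \text{for all } t,
    \qquad \text{whereas} \qquad
    \inf_{\lambda \in \real^{69}} D(X_{0}, Y_{\lambda}) = 5.
  \end{equation*}
  The iterates are bounded.
  Each of their limit points is feasible and has trace at least $R$, while the
  information projection is a projector of rank $5$.
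\end{theorem}

\begin{proof}
  Take $E = 3 \ln R$ and $p_{0}$ as in \cref{eq:start}.
  Let $t_{\nu}$ and $\sigma_{\nu}$ be given by \cref{lem:stages}, and put
  $N_{\nu} = \lceil t_{\nu}^{9/10} \rceil$.
  We construct times $t_{\nu}^{*} \in [t_{\nu}, t_{\nu} + N_{\nu}]$ at which
  $v_{1}, v_{2} > 0$ and
  \begin{equation*}
    K_{\nu} := \min \{ J_{1}, J_{2} \} \ge E/2.
  \end{equation*}
  We start with $t_{0}^{*} = t_{0}$, where $K_{0} = E$.

  Suppose that $t_{\nu}^{*}$ has been constructed, and consider the interval
  $I = [t_{\nu}^{*}, t_{\nu+1} + N_{\nu+1}]$.
  On $I$ we have $t = \Theta(t_{\nu})$.
  At its left end, $K_{\nu} \ge E/2$ and $w_{\sigma} = \Theta(s^{30})$ give
  $v_{\sigma} \ge \Omega(s^{29})$ for both chains.
  By \cref{eq:x} and $\beta_{\sigma,29} \le \Lambda$, the variable $v_{\sigma}$
  decreases by at most $O(t \ln t) = O(s^{11})$ during $I$.
  So \cref{lem:chain,lem:sync} apply on $I$, with constants independent of $\nu$.

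  For $\sigma = \sigma_{\nu}$, \cref{lem:stages} bounds the increase of
  $w_{\sigma}$ during $I$ by $O(t^{2}) + O(t^{2} N_{\nu+1}) = O(t^{3}/s)$.
  Hence
  \begin{equation}\label{eq:hold}
    J_{\sigma_{\nu}} \ge (1 - O(1/s))\, K_{\nu} \qquad \text{throughout } I.
  \end{equation}
  Let $t_{\nu+1}^{*}$ be the time given by \cref{lem:sync} for $T = t_{\nu+1}$.
  At that time $J_{1}/J_{2} = 1 + O(s^{-1} \ln t)$, so
  \begin{equation*}
    K_{\nu+1} \ge \bigl( 1 - O(t_{\nu}^{-1/10} \ln t_{\nu}) \bigr) K_{\nu}.
  \end{equation*}
  The times $t_{\nu}$ grow geometrically, so the sum of all these relative errors
  is $O(t_{0}^{-1/10} \ln t_{0})$.
  For large $t_{0}$ it is below $1/2$.
  Therefore $K_{\nu+1} \ge E/2$, and the construction continues.

  The intervals $I$ cover all times.
  By \cref{eq:hold,lem:chain}, we have $a \ge E/3$ at all times.
  Thus $D(X_{0}, Y^{(t)}) = \tr Y^{(t)} \ge e^{a} \ge R$.
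  The remaining statements follow from \cref{lem:descent,lem:optimum}.
\end{proof}

\section{Convergent Algorithms}\label{sec:convergent}

We return to general instances.
In this section, $Y_{0} \succ 0$ and $X_{0} \succeq 0$ are arbitrary.
We say that a run \emph{converges correctly} if $\Phi_{t} \to \inf \Phi$ and
$Y^{(t)} \to Y^{*}$.
The following criterion replaces the duality theorem.

\begin{lemma}\label{lem:criterion}
  A well defined run of either algorithm converges correctly if
  $\liminf_{t} g_{t} \cdot \lambda^{(t)} \le 0$.
\end{lemma}

\begin{proof}
  Expanding the definition of $D$ gives
  \begin{equation*}
    D\bigl(Y^{*}, Y^{(t)}\bigr) =
    D(Y^{*}, Y_{0}) - D\bigl(Y^{(t)}, Y_{0}\bigr) + g_{t} \cdot \lambda^{(t)}.
  \end{equation*}
  By \cref{lem:descent}, the iterates are bounded and their limit points are
  feasible.
  Since $D(\,\cdot\,, Y_{0})$ is continuous, it follows that
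  $\liminf_{t} D(Y^{(t)}, Y_{0}) \ge D(Y^{*}, Y_{0})$.
  Hence $\liminf_{t} D(Y^{*}, Y^{(t)}) = 0$.
  The nonnegative function $D(Y^{*}, Y_{\lambda})$ differs from $\Phi(\lambda)$
  by a constant.
  So $D(Y^{*}, Y^{(t)})$ decreases to $0$ and $\Phi_{t} \to \inf \Phi$.
  Pinsker's inequality gives $Y^{(t)} \to Y^{*}$.
\end{proof}

Call $t$ a \emph{record} if $\gamma_{t} \le \gamma_{i}$ for all $i \le t$.
Since $\gamma_{t} \to 0$, there are infinitely many records, and
$g_{t} \cdot \lambda^{(\tau)} \to 0$ for each fixed $\tau$.
To apply \cref{lem:criterion}, it is therefore enough to find numbers
$\varepsilon_{\tau} \to 0$ such that, for all large $\tau$,
\begin{equation}\label{eq:record}
  g_{t} \cdot \bigl( \lambda^{(t)} - \lambda^{(\tau)} \bigr) \le \varepsilon_{\tau}
  \qquad \text{for all records } t > \tau.
\end{equation}

We also note that constraints with nonzero targets produce short steps.
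Between $0$ and $\delta_{j}$, we have
$\abs{\aux_{j}''} \ge \abs{\alpha_{j} - \aux_{j}'} \ge \abs{\alpha_{j}} - \gamma_{t}$.
Hence, for all large $t$,
\begin{equation}\label{eq:short}
  \abs{\delta_{j}} \le 2 \gamma_{t}/\abs{\alpha_{j}} \qquad \text{if } \alpha_{j} \ne 0.
\end{equation}

\subsection{The Sequential Algorithm and Matrix AdaBoost}

\begin{theorem}\label{thm:sequential}
  Every well defined run of the sequential algorithm with $Y_{0} \succ 0$
  converges correctly.
\end{theorem}

\begin{proof}
  We may assume that $\gamma_{t} > 0$ for all $t$.
  Otherwise the run becomes stationary and \cref{lem:criterion} applies.
  Let $\delta^{(t)} = \lambda^{(t+1)} - \lambda^{(t)}$.
  We first show that, for all large $t$,
  \begin{equation}\label{eq:overshoot}
    \Phi \bigl( \lambda^{(t)} + \tfrac{3}{2} \delta^{(t)} \bigr) \le \Phi_{t}.
  \end{equation}
  By \cref{eq:aux}, it suffices that $\aux_{j}(3\delta_{j}/2) \ge \aux_{j}(0)$ for
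  the selected index $j$.
  If $\alpha_{j} = 0$, this holds because $\aux_{j}$ is concave and symmetric
  about $\delta_{j}$.
  If $\alpha_{j} \ne 0$, then eventually $\abs{\delta_{j}} \le 1/2$ by
  \cref{eq:short}.
  Since $\abs{\aux_{j}'''} \le \abs{\aux_{j}''}$, Taylor's formula at $\delta_{j}$
  gives
  \begin{equation*}
    \frac{\aux_{j}(\delta_{j}) - \aux_{j}(3\delta_{j}/2)}
    {\aux_{j}(\delta_{j}) - \aux_{j}(0)}
    \le \frac{1}{4}\, e^{3\abs{\delta_{j}}/2} < 1.
  \end{equation*}
  From now on, we consider only times after which \cref{eq:overshoot} holds.

  For an interval $I$ of steps, let $V(I)$ be the sum of $\norm{\delta^{(i)}}_{1}$
  over those $i \in I$ whose coordinate is selected again later in $I$.
  Fix $\tau < t$ and consider the affine function
  \begin{equation*}
    U(\lambda) = \frac{\Phi_{\tau} - \Phi_{t} -
      g_{t} \cdot (\lambda - \lambda^{(t)})}{\gamma_{t}}.
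  \end{equation*}
  By convexity, $U \ge 0$ wherever $\Phi \le \Phi_{\tau}$.
  Put $U_{i} = U(\lambda^{(i)})$.
  For $\tau \le i < t$, \cref{eq:overshoot} gives
  $\frac{3}{2} U_{i+1} - \frac{1}{2} U_{i} \ge 0$.
  Thus
  \begin{equation}\label{eq:two}
    0 \le U_{i} \le 3 U_{i+1}, \qquad U_{i} \le U_{i+1} + \norm{\delta^{(i)}}_{1}.
  \end{equation}
  Suppose that $\tau \le \tau' \le t$ and that the steps in $[\tau', t)$ select
  at most $n$ distinct coordinates.
  Apply the first bound in \cref{eq:two} to the last step in each coordinate, and
  the second bound to all other steps.
  This gives
  \begin{equation}\label{eq:U}
    U_{\tau'} \le 3^{n} \Bigl( \frac{\Phi_{\tau} - \Phi_{t}}{\gamma_{t}}
    + V([\tau', t)) \Bigr).
  \end{equation}

  We claim that there are constants $C_{n}$ such that every interval
  $I = [i_{1}, i_{2})$ selecting at most $n$ distinct coordinates satisfies
  \begin{equation}\label{eq:V}
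    V(I) \le C_{n}\, \frac{\Phi_{i_{1}} - \Phi_{i_{2}}}{\min_{i \in I} \gamma_{i}}.
  \end{equation}
  An empty interval has $V = 0$, so we take $C_{0} = 0$.
  For the induction step, let $\tau < t$ be consecutive selections of the same
  coordinate $j$ in $I$.
  The selection rule at time $t$ says that $\abs{(g_{t})_{j}} = \gamma_{t}$.
  Therefore
  $\norm{\delta^{(\tau)}}_{1} = \abs{U_{\tau} - U_{\tau+1}} \le 2 U_{\tau+1}$.
  The steps in $[\tau+1, t)$ select at most $n-1$ coordinates.
  So \cref{eq:U} and the induction hypothesis give
  \begin{equation*}
    \norm{\delta^{(\tau)}}_{1} \le 2 \cdot 3^{n-1} (1 + C_{n-1})\,
    \frac{\Phi_{\tau} - \Phi_{t}}{\min_{i \in I} \gamma_{i}}.
  \end{equation*}
  For fixed $j$, these differences of $\Phi$ telescope.
  Summing over $j$ proves \cref{eq:V} with
  $C_{n} = 2n\, 3^{n-1} (1 + C_{n-1})$.

  Finally, let $t > \tau$ be a record.
  By \cref{eq:U,eq:V},
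  \begin{equation*}
    g_{t} \cdot \bigl( \lambda^{(t)} - \lambda^{(\tau)} \bigr) \le \gamma_{t} U_{\tau}
    \le 3^{k} (1 + C_{k}) \bigl( \Phi_{\tau} - \lim_{i} \Phi_{i} \bigr).
  \end{equation*}
  The right-hand side tends to $0$ as $\tau \to \infty$, which is
  \cref{eq:record}.
\end{proof}

\subsection{The Parallel Algorithm and Quantum Iterative Scaling}

The next proposition uses standard arguments for descent methods; see, for
example,~\cite{DST22} for the case without a minimizer.
We include it to show which features of our counterexample are necessary.

\begin{proposition}\label{pro:parallel}
  A well defined run of the parallel algorithm with $Y_{0} \succ 0$ converges
  correctly if all targets are nonzero, or if some feasible matrix is positive
  definite.
\end{proposition}

\begin{proof}
  If all targets are nonzero, then \cref{eq:short} gives
  $\norm{\lambda^{(i+1)} - \lambda^{(i)}}_{1} = O(\gamma_{i})$ for large $i$.
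  For a record $t > \tau$, the left-hand side of \cref{eq:record} is therefore at
  most $O(\sum_{i \ge \tau} \gamma_{i}^{2})$.
  This tends to $0$ by \cref{lem:descent}.

  If $X \succ 0$ is feasible, then $D(X, Y^{(t)})$ and $\tr Y^{(t)}$ are bounded,
  so $\ln Y^{(t)}$ is bounded.
  Hence $\lambda^{(t)} \cdot F = \mu^{(t)} \cdot F$ for a bounded sequence
  $\mu^{(t)}$.
  Then $g_{t} \cdot \lambda^{(t)} = g_{t} \cdot \mu^{(t)} \to 0$, and
  \cref{lem:criterion} applies.
\end{proof}

Quantum iterative scaling is the parallel algorithm with $F_{j} \succeq 0$.
Its steps are defined only if all targets are positive, so it falls under the
first case.

\section{Summary}\label{sec:summary}

For matrices, the parallel and sequential information projection algorithms have
different convergence guarantees.
With a positive definite starting point and well defined steps, the sequential
algorithm always finds the information projection.
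The parallel algorithm can miss the optimal value by an arbitrarily large factor
in a fixed dimension, however small its constant learning rate is.

Several questions remain.
We have not tried to minimize the size of the counterexample, and we do not know
the smallest dimension in which the parallel algorithm fails.
Our starting point is specially chosen, and we have not settled the case
$X_{0} = 0$, $Y_{0} = \I$.
The construction also uses steps of unbounded length, so it does not decide
whether truncating each $\delta_{j}$ to a fixed interval restores convergence.

\end{document}
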